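\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[page]{appendix}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{corollary*}{Corollary}
\newtheorem*{remark*}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\mineig}{\lambda_{\min}}
\newcommand{\betamin}{\beta_{\min}}

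\title{Best Subset Selection under Binary Random Designs:\\ The Price of Subset Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Best subset selection recovers a support of known size $s$ among $d$ covariates once the signal is strong enough and the realized design separates that support from its competitors. Under a Gaussian design, separability passes from the population to the sample at the price of order $s\ln(d/s)$ observations. We determine the worst-case price for designs with i.i.d.\ rows of dependent $\pm1$ covariates, for large $s$ and all $d\ge2s$. If the population separability is at least a fixed constant in $(0,1)$, the price is $s^{(1+o(1))s}\ln(d/s)$. If every active covariate is uncorrelated with all other covariates, it is $s^{(1/2+o(1))s}\ln(d/s)$. If, in the first case, the covariance eigenvalues are also at least $\kappa$, with $1/\kappa$ at most polynomial in $s$, the price is of exact order $(s/\kappa)\ln s\,\ln(d/s)$. The log-combinatorial term is therefore insufficient even for pairwise independent covariates. The lower bounds apply to best subset selection itself, for one fixed coefficient pattern and at every signal-to-noise ratio. With a known noise level and constant population separability, breaking near-ties by the $\ell_1$-norm reduces the price to $O(s\ln s\,\ln d)$ with no further eigenvalue condition.
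\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the regression model
\begin{equation}\label{eq:model}
    Y=X\beta+W,
\end{equation}
where $X\in\RR^{n\times d}$ and the noise $W\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. The support $\cS$ of $\beta$ has known size $s\le d/2$, and $\betamin\coloneqq\min_{j\in\cS}|\beta_j|$. Best subset selection returns
\begin{equation}\label{eq:bss}
    \widehat{\cS}\in\underset{\cM\subseteq[d]\colon|\cM|=s}{\arg\min}\ \RSS_\cM,
    \qquad
    \RSS_\cM\coloneqq\min_{b}\|Y-X_\cM b\|_2^2 .
\end{equation}

For a fixed design, \citet{fedotov} shows that \eqref{eq:bss} recovers $\cS$ when $n\gtrsim\sigma^2\ln d/(r_{\cS,n}\betamin^2)$. Here $r_{\cS,n}$ is the empirical subset separability, the smallest residual variance of the missed active covariates after regression on a competing subset. Under a random design, one also needs enough observations for $r_{\cS,n}$ to be comparable to its population version $\rho_\cS(\Sigma)$. We call this second requirement the price of separability. For Gaussian rows with covariance $\Sigma$, the condition
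\begin{equation}\label{eq:gaussian}
    n\gtrsim\max\left\{s\ln\frac ds,\ \frac{\sigma^2\ln d}{\rho_\cS(\Sigma)\betamin^2}\right\}
\end{equation}
is sufficient \citep{wainwright}, and \citet{gao} study its minimax optimality. \citet{fedotov} attributes the first term to the number of competing subsets and gives two Gaussian examples in which structure reduces it.

An attractive feature of \eqref{eq:gaussian} is that collinearity among inactive covariates plays no role. \citet{guo} emphasize this robustness as an advantage of best subset selection over methods that need restricted eigenvalue conditions, and \citet{roy} show that such collinearity can even help. Beyond Gaussian rows, \citet{lecue} prove that noiseless $\ell_0$-minimization needs only order $s\ln(d/s)$ observations under a small-ball condition, including cases where $\ell_1$-minimization needs many more. Small-ball conditions are known to matter for least squares \citep{mourtada}, but the two most basic forms of regularity, bounded covariates and a well-separated covariance, do not imply them with dimension-free constants.

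We ask how large the price can be when every covariate is a fair sign. The answers are as follows, for $s\to\infty$ and uniformly in $d\ge2s$, with $\rho_0\in(0,1)$ and $K>0$ fixed.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Assumption on the binary design & Worst-case price for best subset selection\\
\hline
$\Sigma=I_d$ & $\asymp s\ln s\,\ln(d/s)$\\
$\rho_\cS(\Sigma)\ge\rho_0$ and $\mineig(\Sigma)\ge\kappa$, where $s^{-K}\le\kappa\le1$ & $\asymp(s/\kappa)\ln s\,\ln(d/s)$\\
$\rho_\cS(\Sigma)=1$ & $s^{(1/2+o(1))s}\ln(d/s)$\\
$\rho_\cS(\Sigma)\ge\rho_0$ & $s^{(1+o(1))s}\ln(d/s)$\\
\hline
\end{tabular}
\end{center}
Thus the smallest eigenvalue of $\Sigma$ returns to the sample size, and its effect saturates only at a superexponential level. In our examples, a strictly sparser coefficient vector reproduces $X\beta$ exactly, so neither a stronger signal nor a sharper analysis can repair \eqref{eq:bss}. The data nevertheless identify the support. When $\sigma$ is known, a modification of \eqref{eq:bss} pays only $O(s\ln s\,\ln d)$ in all four cases.

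The closest earlier lower bound is due to \citet{blasiok}. When $s$ and $d/s$ exceed a power of $\ln d$, they show that a subsampled Walsh matrix with fewer than $cs\ln s\,\ln(d/s)$ rows has a sparse null vector. Since that vector depends on the sample, their result obstructs the simultaneous recovery of all sparse signals. A signal fixed in advance is a different matter: basis pursuit recovers it from $O(s\ln d)$ noiseless observations \citep{candes}. We reuse their second-moment argument and build a design in which every such dependency affects the same fixed signal. We then multiply the required sample size by $1/\kappa$ while preserving separability. This step uses the ill-conditioned matrices of \citet{alonvu}, which build on work of \citet{hastad}.

The upper bounds draw on the restricted isometry literature. For bounded rows, \citet{haviv} and \citet{brugiapaglia} give estimates with one more logarithm than we can afford. \citet{burstein} recently removed that logarithm for unitary matrices with entries of equal modulus, by an entropic descent argument. We need a one-sided estimate for an arbitrary covariance and include a proof of that type, without claiming the method as new.

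Section~\ref{sec:setup} defines the design classes, and Section~\ref{sec:results} states the lower and upper bounds. Section~\ref{sec:implications} presents the modified selector and two further consequences. Proofs are in the appendices.

\subsection*{Notation}

We write $[d]=\{1,\ldots,d\}$, $\one$ for an all-ones vector, and $\|v\|_0$ for the number of nonzero entries of $v$. Subscripts select coordinates of vectors and columns of matrices. The orthogonal projector onto the column span $\col(X_\cM)$ is $\Pi_\cM$. The letter $C$ denotes a universal constant whose value may change. The relations $\gtrsim$ and $\asymp$ hide constants that depend only on parameters declared fixed.

\section{Setup}
\label{sec:setup}

Throughout, $d\ge2s$. Let $\cE$ be the event that $\cS$ is not the unique minimizer in \eqref{eq:bss}. Equivalently, $\RSS_\cC\le\RSS_\cS$ for some $\cC\ne\cS$ of size $s$. For a positive semidefinite matrix $M$, define
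\begin{equation}\label{eq:rho}
    \rho_\cS(M)\coloneqq\min\left\{v^TMv\colon\|v_\cS\|_2=1,\ \|v_{\cS^c}\|_0\le s\right\},
\end{equation}
and put $r_{\cS,n}\coloneqq\rho_\cS(\widehat\Sigma)$, where $\widehat\Sigma=X^TX/n$. This is the parameter of \citet{fedotov}, namely
\[
    r_{\cS,n}=\min_{|\cC|=s,\ \cC\ne\cS}\mineig\left(\tfrac1nX_{\cS\setminus\cC}^T(I_n-\Pi_\cC)X_{\cS\setminus\cC}\right).
\]
Indeed, the eigenvalue indexed by $\cC$ is the minimum of $v^T\widehat\Sigma v$ over vectors supported on $\cS\cup\cC$ with $\|v_{\cS\setminus\cC}\|_2=1$. It is therefore at least $\rho_\cS(\widehat\Sigma)$, with equality for some $\cC$ disjoint from $\cS$.

We use Theorem~3.1 of \citet{fedotov} with $c_1=1/2$. Its proof counts ties as errors, and it gives, for a universal constant $C$,
\begin{equation}\label{eq:fixed}
    n\,r_{\cS,n}\,\betamin^2\ge C\sigma^2\ln d
    \quad\Longrightarrow\quad
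    \Pr\{\cE\mid X\}\le3d^{-3}.
\end{equation}

A \emph{binary design} has i.i.d.\ rows drawn from a mean-zero law $P$ on $\{-1,1\}^d$, with covariance $\Sigma$. For $\rho_0\in(0,1]$ and $\kappa\in[0,1]$, let
\[
    \cP(\rho_0,\kappa)\coloneqq\{P\colon\rho_\cS(\Sigma)\ge\rho_0,\ \mineig(\Sigma)\ge\kappa\}.
\]
Since $\Sigma$ has unit diagonal, $\kappa=1$ forces $\Sigma=I_d$, that is, pairwise independence. Also, $\rho_\cS(\Sigma)=1$ holds exactly when $\Sigma_{jl}=0$ for all $j\in\cS$ and $l\ne j$. To see that this is necessary, use $v=e_j+te_l$ with $t$ near zero.

\section{Sample size bounds for binary designs}
\label{sec:results}

The first lemma reduces the lower bound to a question with no response variable. We need signs that approximate the constant function poorly in the population, although a few of them reproduce it exactly in the sample. The proof is in Appendix~\ref{app:reduction}.

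\begin{lemma}\label{lem:reduction}
Let $s\ge4$, $\rho_0\in(0,1]$ and $\kappa\in[0,1]$. Suppose that a random vector $u\in\{-1,1\}^{d-s}$ satisfies
\begin{equation}\label{eq:u}
    \EE(a+b^Tu)^2\ge\max\left\{\rho_0a^2,\ \kappa(a^2+\|b\|_2^2)\right\}
    \qquad\text{for all }a\in\RR,\ b\in\RR^{d-s}.
\end{equation}
Let $U$ have $n$ independent copies of $u$ as rows, and let $\pi_n$ be the probability that $\one$ lies in the span of fewer than $\lfloor\sqrt s\rfloor^2$ columns of $U$. Then there is $P\in\cP(\rho_0,\kappa)$ such that, for $\beta_\cS=\betamin\one$ and all $n\ge1$, $\betamin>0$ and $\sigma>0$,
\[
    \Pr\{r_{\cS,n}=0\}\ge\pi_n,\qquad\Pr\{\cE\}\ge\pi_n/2.
\]
\end{lemma}

Our vector $u$ has two blocks. The first reproduces the constant except on rare rows, which occur with probability $p$. The second consists of Walsh characters that are switched on only in the rare rows. A sparse combination of them cancels the discrepancy until order $s\ln s\,\ln(d/s)$ rare rows have been seen. This gives the main result, proved in Appendix~\ref{app:lower}.

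\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1/2]$ there are $c_\varepsilon>0$ and $s_\varepsilon$ with the following property. Let $s\ge s_\varepsilon$, $d\ge2s$ and $\beta_\cS=\betamin\one$.
\begin{enumerate}[label=(\alph*)]
\item For every $\kappa\in[s^{-(1-\varepsilon)s},1]$ there is $P\in\cP(1-\varepsilon,\kappa)$ such that
\begin{equation}\label{eq:failure}
    \Pr\{r_{\cS,n}=0\}\ge0.9,\qquad\Pr\{\cE\}\ge0.45
\end{equation}
for all $\betamin,\sigma>0$ and all $n\le c_\varepsilon\,(s/\kappa)\ln s\,\ln(d/s)$.
\item There is $P\in\cP(1,0)$ such that \eqref{eq:failure} holds for all $\betamin,\sigma>0$ and all $n\le c_\varepsilon\,s^{(1-\varepsilon)s/2}\ln(d/s)$.
\end{enumerate}
\end{theorem}

The next theorem shows that no binary design is substantially worse. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Consider a binary design with $d\ge2s$ and $\rho\coloneqq\rho_\cS(\Sigma)>0$. Let $\delta\in(0,1/2)$. Suppose that one of the following holds:
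\begin{enumerate}[label=(\alph*)]
\item $n\ge CL\left[\ln L\,\ln(ed/s)+\ln(1/\delta)\right]$, where $L\coloneqq\min\{2s/\mineig(\Sigma),\ 6s^s/\rho\}$ and $1/0=\infty$;
\item $\rho=1$ and $n\ge Cs^{(s+1)/2}\left[s^2\ln(ed/s)+\ln(1/\delta)\right]$.
\end{enumerate}
Then $r_{\cS,n}\ge\rho/576$ with probability at least $1-\delta$. If also $n\rho\betamin^2\ge C_0\sigma^2\ln d$, where $C_0$ is a universal constant, then $\Pr\{\cE\}\le\delta+3d^{-3}$.
\end{theorem}

We can now define the price precisely. Let $N(\rho_0,\kappa)$ be the least $n_0$ such that $\Pr\{\cE\}\le1/4$ for all $n\ge n_0$, all $P\in\cP(\rho_0,\kappa)$, and all $\beta$ with support $\cS$ and $\sigma>0$ satisfying $n\rho_0\betamin^2\ge C_0\sigma^2\ln d$. Take $\varepsilon$ small in Theorem~\ref{thm:lower} and $\delta=1/8$ in Theorem~\ref{thm:upper}, and note that the classes grow as $\rho_0$ and $\kappa$ decrease. This yields the table in Section~\ref{sec:intro}.

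\begin{corollary*}
Fix $\rho_0\in(0,1)$ and $K>0$. As $s\to\infty$, uniformly in $d\ge2s$ and $\kappa\in[s^{-K},1]$,
\[
    N(\rho_0,\kappa)\asymp\frac s\kappa\,\ln s\,\ln\frac ds,
    \qquad
    N(\rho_0,0)=s^{(1+o(1))s}\ln\frac ds,
    \qquad
    N(1,0)=s^{(1/2+o(1))s}\ln\frac ds .
\]
\end{corollary*}

\begin{remark*}
For the smaller values of $\kappa$ covered by Theorem~\ref{thm:lower}(a), our bounds differ by a factor of order $\ln(s/\kappa)/\ln s$. We do not close this gap.
\end{remark*}

The change of exponent at $\rho_0=1$ has a simple explanation. A combination of $s$ signs can equal $1$ on typical rows and have magnitude $\Lambda=s^{(1/2+o(1))s}$ on rare rows. Keeping it far from the constant in mean square requires only that $p\Lambda^2$ be large. Making it exactly uncorrelated with the constant requires $p\Lambda$ to be of order one.

The eigenvalue $\mineig(\Sigma)$ enters the proof of Theorem~\ref{thm:upper} only through vectors with at most $2s$ nonzero entries. The corollary is therefore unchanged if $\kappa$ bounds the smallest $2s$-sparse eigenvalue.

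\section{Implications for variable selection}
\label{sec:implications}

\subsection{Breaking near-ties by the \texorpdfstring{$\ell_1$}{l1}-norm}

The competitors in Theorem~\ref{thm:lower} imitate the signal by using large coefficients. Combining a cardinality constraint with shrinkage is an established idea \citep{bertsimas,mazumder}. We use the size of the coefficients only to choose among subsets that fit almost equally well, which avoids shrinkage bias.

Suppose that $\sigma$ is known and set $\lambda=12\sigma^2\ln d$. Call a subset $\cM$ of size $s$ \emph{admissible} if $\rank(X_\cM)=s$ and
\[
    \RSS_\cM-\RSS_\cC\le\lambda\,|\cM\setminus\cC|\qquad\text{for all }\cC\text{ of size }s.
\]
Let $\widetilde\cS$ be an admissible subset whose least squares coefficients have the smallest $\ell_1$-norm, or an arbitrary subset if none is admissible. Its behavior is governed by the restriction of \eqref{eq:rho} to the cone familiar from $\ell_1$-methods \citep{bickel}:
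\[
    r^+_{\cS,n}\coloneqq\min\left\{v^T\widehat\Sigma v\colon\|v_\cS\|_2=1,\ \|v_{\cS^c}\|_0\le s,\ \|v_{\cS^c}\|_1\le\|v_\cS\|_1\right\}\ \ge\ r_{\cS,n}.
\]

\begin{theorem}\label{thm:selector}
Let $d\ge2s$. For every fixed design with $n\,r^+_{\cS,n}\betamin^2\ge288\sigma^2\ln d$, we have $\Pr\{\widetilde\cS\ne\cS\}\le4d^{-2}$. For every binary design with $\rho=\rho_\cS(\Sigma)>0$, we have $\Pr\{\widetilde\cS\ne\cS\}\le5d^{-2}$ whenever
\[
    n\ge\frac{C\ln d}{\rho}\cdot\max\left\{s\ln\frac{4s}\rho,\ \frac{\sigma^2}{\betamin^2}\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:selector}. The rule uses no knowledge of $P$ or $\betamin$, although it still requires an exhaustive search. On $\cP(1/2,0)$, its price is $O(s\ln s\,\ln d)$, against $s^{(1+o(1))s}\ln(d/s)$ for best subset selection.

\subsection{Pairwise independent covariates}

For $\kappa=1$, even marginal screening outperforms best subset selection on our example. There, $\Sigma=I_d$ and every row satisfies $|x^T\beta|\le3\sqrt s\,\betamin$; see Appendix~\ref{app:reduction}. By Hoeffding's lemma, $X_j^TY/n-\beta_j$ is sub-Gaussian with variance proxy $(9s\betamin^2+\sigma^2)/n$. The $s$ largest values of $|X_j^TY|$ thus identify $\cS$ with probability at least $1-1/d$ once $n\ge C(s+\sigma^2/\betamin^2)\ln d$. If $d\ge s^2$ and $s\betamin^2\ge\sigma^2$, best subset selection needs more observations by a factor of order $\ln s$.

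\subsection{Restricted candidate classes}

For Gaussian rows, \citet{fedotov} shows that restricting the search to a class $\mathfrak S$ lowers the price to order $\max\{s,\ln|\mathfrak S|\}$. For binary rows, two candidates can already be superexponentially expensive. Take the design of Theorem~\ref{thm:lower}(a) with $\kappa=s^{-(1-\varepsilon)s}$ and $s$ large. Its rare rows have probability $p=600\kappa/\varepsilon^2$. If none is observed, the first block of $u$ reproduces the constant on its own. Hence there is a deterministic $\cC\ne\cS$ of size $s$ with
\[
    \Pr\{X\beta\in\col(X_\cC)\}\ge1-600\,\varepsilon^{-2}s^{-(1-\varepsilon)s}\,n .
\]
On this event, the empirical separability of the class $\{\cS,\cC\}$ is zero, while its population separability is at least $1-\varepsilon$.

\section{Conclusion}

The number of competing supports is only one part of the price of subset separability. Another is the time needed to observe the rows on which competitors differ from the true model. For binary designs, the two combine into a worst-case sample size of $s^{(1+o(1))s}\ln(d/s)$ under constant population separability. This marks the limit of any random-design guarantee for best subset selection that relies on population separability alone. Taking the size of the fitted coefficients into account restores a nearly linear dependence on $s$.

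\newpage

\begin{appendices}

\section{Additional notation}

A generic row of $X$ is $x$, and $P_n$ denotes the average over the observed rows. The field with two elements is $\FF_2$. A character of $\FF_2^m$ is a function $\omega\mapsto(-1)^{a\cdot\omega}$ with $a\in\FF_2^m$; the characters are orthonormal under the uniform law. Relative entropy is denoted by $\KL$.

\section{Proof of Lemma~\ref{lem:reduction}}
\label{app:reduction}

Let $t=\lfloor\sqrt s\rfloor$ and split $\cS=\cS_0\cup\cS_1$ with $|\cS_0|=t^2$. Let $z$ be uniform on the vectors in $\{-1,1\}^{t^2}$ whose entries sum to $t$. Such vectors exist because $t$ and $t^2$ have the same parity. By exchangeability, $\EE z=\one/t$ and
\[
    t^2=\EE(\one^Tz)^2=t^2+t^2(t^2-1)\EE z_1z_2 ,
\]
so $\EE zz^T=I$. Let $z'$ consist of $s-t^2$ independent fair signs, and let $\zeta$ be a fair sign. Take $z,z',u,\zeta$ independent, and let $P$ be the law of
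\[
    (x_{\cS_0},x_{\cS_1},x_{\cS^c})=\zeta\cdot(z,z',u).
\]
This law has mean zero. For $v\in\RR^d$, put $a=\one^Tv_{\cS_0}/t$ and $b=v_{\cS^c}$. Then $a^2\le\|v_\cS\|_2^2$, and independence together with \eqref{eq:u} gives
\[
    v^T\Sigma v=\|v_\cS\|_2^2-a^2+\EE(a+b^Tu)^2\ge\max\left\{\rho_0\|v_\cS\|_2^2,\ \kappa\|v\|_2^2\right\}.
\]
Hence $P\in\cP(\rho_0,\kappa)$.

For $\beta_\cS=\betamin\one$, we have $x^T\beta=\betamin(t\zeta+\one^Tx_{\cS_1})$. In particular, $|x^T\beta|\le3\sqrt s\,\betamin$, because $s-t^2\le2t$. Suppose that $\one$ lies in the span of the columns of $U$ indexed by $\cF\subseteq\cS^c$, where $|\cF|<t^2$. Multiplying row $i$ by $\zeta_i$ shows that $(\zeta_1,\ldots,\zeta_n)^T\in\col(X_\cF)$. Therefore $X\beta=X\beta'$ for some $\beta'$ supported on $\cS_1\cup\cF$, a set of fewer than $s$ indices. The null vector $\beta-\beta'$ is nonzero on $\cS_0$, so $r_{\cS,n}=0$.

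Condition on such an $X$. Starting with a column in $\cF$, choose a basis among the columns in $\cS_1\cup\cF$. Extend it to $\min\{s,\rank X\}$ independent columns of $X$, and then add arbitrary indices if needed to reach size $s$. The resulting set $\cC$ satisfies
\[
    \cC\ne\cS,\qquad X\beta\in\col(X_\cC),\qquad\rank(X_\cC)\ge\rank(X_\cS).
\]
Let $\Pi'$ project onto a subspace of $\col(X_\cC)$ of dimension $\rank(X_\cS)$. Then
\[
    \RSS_\cC-\RSS_\cS=W^T(\Pi_\cS-\Pi_\cC)W\le W^T(\Pi_\cS-\Pi')W .
\]
The nonzero eigenvalues of a difference of two orthogonal projectors of equal rank come in opposite pairs, given by the sines of the principal angles. The last quadratic form is therefore symmetrically distributed, and $\Pr\{\cE\mid X\}\ge1/2$. \qed

\section{Auxiliary results for Theorem~\ref{thm:lower}}

\subsection{Reproducing the constant outside a rare event}

\begin{lemma}\label{lem:rare}
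For every $\varepsilon\in(0,1/2]$ there is $p_\varepsilon\in(0,1/8]$ such that the following holds for all sufficiently large $s$. In each case below, there are an integer $h\le(1-\varepsilon/2)s$ and a random pair $(\xi,g)\in\{0,1\}\times\{-1,1\}^h$ with $\Pr\{\xi=1\}=p$ and
\begin{equation}\label{eq:identity}
    1=\alpha\xi+\gamma^Tg\quad\text{almost surely}
\end{equation}
for some deterministic $\alpha\in\RR$ and $\gamma\in\RR^h$.
\begin{enumerate}[label=(\alph*)]
\item The number $p\in[s^{-(1-\varepsilon)s},p_\varepsilon]$ is prescribed, and for all $a,b$,
\[
    \EE(a+b^Tg)^2\ge\max\left\{(1-\varepsilon)a^2,\ \frac{\varepsilon^2p}{600}(a^2+\|b\|_2^2)\right\}.
\]
\item We have $0<p\le s^{-(1-\varepsilon)s/2}$ and $\EE g=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Ill-conditioned matrices.} \citet{alonvu} prove that the largest possible absolute entry of $B^{-1}$, over invertible $m\times m$ matrices $B$ with entries in $\{0,1\}$, is $m^{(1/2+o(1))m}$. Take an extremal $B$ with $m=h-1$ and form the sign matrix
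\[
    A=\begin{pmatrix}1&\one^T\\ \one&\one\one^T-2B\end{pmatrix}.
\]
The Schur complement of its first entry is $-2B$, so $A$ is invertible and $A^{-1}$ contains the block $-B^{-1}/2$. Let $\tau_h\le\tau_h'$ be the two smallest singular values of $A$. Then
\begin{equation}\label{eq:tau}
    \tau_h\le h^{-(1/2-o(1))h}.
\end{equation}
The squared singular values sum to $h^2$. For $h\ge3$, the product of the $h-2$ largest singular values is thus at most $(h^2/(h-2))^{(h-2)/2}\le h^{h/2}$. Since $|\det A|\ge1$, we obtain $\tau_h'\ge h^{-h/2}/\tau_h\ge h^{-o(h)}$. Consequently, there is a universal $h_0\ge3$ with
\begin{equation}\label{eq:gap}
    \tau_h'\ge h\,\tau_{h-1}\qquad\text{for all }h>h_0.
\end{equation}

Let $w$ be a unit right singular vector for $\tau_h$, and choose $g_*\in\{-1,1\}^h$ with $g_*^Tw=\|w\|_1\ge1$. Expand $g_*=\sum_i\mu_iA_i$ in the rows $A_1,\ldots,A_h$ of $A$. Changing the signs of rows does not affect $A^TA$, so we may assume that all $\mu_i\ge0$. Since $1\le\mu^TAw\le\|\mu\|_2\tau_h$, we have
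\[
    \Lambda\coloneqq\textstyle\sum_i\mu_i\ge1/\tau_h .
\]
Put $\nu_i=\mu_i/\Lambda$. In both cases, we set $(\xi,g)=(1,-g_*)$ with probability $p$ and $(\xi,g)=(0,A_i)$ with a probability $q_i$ specified below. Then \eqref{eq:identity} holds with $\gamma=A^{-1}\one$ and $\alpha=1+\Lambda$.

\emph{Part (b).} Take $h=\lfloor(1-\varepsilon/2)s\rfloor$, $p=1/(1+\Lambda)$ and $q_i=(1-p)\nu_i$. Then $\EE g=(1-p)g_*/\Lambda-pg_*=0$. By \eqref{eq:tau}, $p\le\tau_h\le s^{-(1-\varepsilon)s/2}$ for large $s$.

\emph{Part (a).} Put $p_\varepsilon=\min\{\varepsilon/4,\tau_{h_0}^2\}$, and let $h$ be the least integer above $h_0$ with $\tau_h^2\le\varepsilon p/4$. By \eqref{eq:tau} and the lower bound on $p$, we have $h\le(1-\varepsilon/2)s$ for large $s$. Minimality, or the definition of $p_\varepsilon$ if $h=h_0+1$, gives $\tau_{h-1}^2>\varepsilon p/4$. Together with \eqref{eq:gap}, this yields
\[
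    \frac1{\Lambda^2p}\le\frac\varepsilon4,\qquad(\tau_h')^2\ge\frac{h^2\varepsilon p}4 .
\]
Set $q_i=(1-p)\left[(1-\varepsilon/4)\nu_i+\varepsilon/(4h)\right]$. The function $f(g)=a+b^Tg$ satisfies
\[
    \sum_i\nu_if(A_i)+\frac{f(-g_*)}\Lambda=a\left(1+\frac1\Lambda\right).
\]
By the Cauchy--Schwarz inequality,
\[
    a^2\le\left(\sum_i\frac{\nu_i^2}{q_i}+\frac1{\Lambda^2p}\right)\EE f^2
    \le\left(\frac1{(1-\varepsilon/4)^2}+\frac\varepsilon4\right)\EE f^2\le\frac{\EE f^2}{1-\varepsilon}.
\]
This is the first bound. It also gives $Q\coloneqq\EE(b^Tg)^2\le2\EE f^2+2a^2\le6\EE f^2$.

For the second bound, write $b=\theta w+b'$ with $b'\perp w$. Since $q_i\ge\varepsilon/(8h)$,
\[
    Q\ge\frac\varepsilon{8h}\|Ab\|_2^2\ge\frac{\varepsilon^2p}{32}\,h\|b'\|_2^2,
    \qquad
    Q\ge p\,(b^Tg_*)^2 .
\]
Moreover, $|\theta|\le|\theta|\,g_*^Tw\le|b^Tg_*|+\sqrt h\,\|b'\|_2$. Hence
\[
    \|b\|_2^2\le2(b^Tg_*)^2+3h\|b'\|_2^2\le\frac{98\,Q}{\varepsilon^2p}\le\frac{588\,\EE f^2}{\varepsilon^2p}.
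\]
Adding $a^2\le2\EE f^2$ completes the proof.
\end{proof}

\subsection{Reproducing the constant with characters}

The next lemma adapts the argument of \citet{blasiok}. Working with affine maps allows all values of $k$ and $\ell$ that we need.

\begin{lemma}\label{lem:walsh}
Let $k\ge2$, $\ell\ge1$ and $m\le m_*\coloneqq2^kk(\ell+1)/2000$. Draw $m$ independent uniform points from $\FF_2^{k+\ell}$. With probability at least $0.95$, some linear combination of $2^k-1$ nonconstant characters equals $1$ at all these points.
\end{lemma}

\begin{proof}
Write points as $(\omega',\omega'')\in\FF_2^k\times\FF_2^\ell$. Let $Z$ count the affine maps $T\omega''=B\omega''+b_0$ from $\FF_2^\ell$ to $\FF_2^k$ whose graph $\{\omega'=T\omega''\}$ contains no sample point. Off the graph of $T$, we have $\sum_{a\in\FF_2^k}(-1)^{a\cdot(\omega'+T\omega'')}=0$, that is,
\[
    1=-\sum_{a\ne0}(-1)^{a\cdot b_0}(-1)^{a\cdot\omega'+(B^Ta)\cdot\omega''}.
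\]
It thus suffices to show that $\Pr\{Z=0\}\le0.05$.

Put $q=2^{-k}$ and $c=1/2000$. A given graph is missed with probability $(1-q)^m$. If two maps agree on a fraction $\phi$ of $\FF_2^\ell$, both graphs are missed with probability
\[
    (1-2q+q\phi)^m=(1-q)^{2m}\left(1+\frac{q(\phi-q)}{(1-q)^2}\right)^m .
\]
The last factor is at most $1$ if $\phi\le q$, and at most $e^{2mq\phi}$ otherwise.

The difference of two independent uniform affine maps is uniform. Its zero set is empty or an affine subspace, and codimension $j$ corresponds to $\phi=2^{-j}$. Only $0\le j\le\min\{k-1,\ell\}$ gives $\phi>q$. There are at most $4\cdot2^{j(\ell+1-j)}$ affine subspaces of codimension $j$, and a uniform affine map vanishes on a given one with probability $2^{-k(\ell+1-j)}$. So $\phi=2^{-j}$ has probability at most $4\cdot2^{-y_j}$, where $y_j=(k-j)(\ell+1-j)$.

Both factors of $y_j$ are at least $1$, which implies $k(\ell+1)\le(j+1)^2y_j$. Therefore
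\[
    2mq\,2^{-j}\le2c\,y_j(j+1)^22^{-j}\le4.5\,c\,y_j .
\]
Using Chebyshev's inequality and $e^z-1\le ze^z$, we conclude that
\[
    \Pr\{Z=0\}\le\frac{\Var Z}{(\EE Z)^2}
    \le\sum_j8c\,(j+1)^22^{-j}\,y_je^{-(\ln2-4.5c)y_j}\le96c<0.05 .
\]
Here we used $ye^{-y/2}\le1$ and $\sum_{j\ge0}(j+1)^22^{-j}=12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

By Lemma~\ref{lem:reduction}, it suffices to construct $u$ satisfying \eqref{eq:u} with $\pi_n\ge0.9$. Set
\[
    k=\lfloor\log_2(\varepsilon s/8)\rfloor,\qquad\ell=\lfloor\log_2(d/s)\rfloor .
\]
For large $s$, Lemma~\ref{lem:walsh} applies with $m_*\ge c'_\varepsilon\,s\ln s\,\ln(d/s)$ for some $c'_\varepsilon>0$. For any $h\le(1-\varepsilon/2)s$, since $d\ge2s$ and $s$ is large,
\begin{equation}\label{eq:counts}
    h+2^{k+\ell+1}\le h+\frac{\varepsilon d}4\le d-s,
    \qquad
    h+2^{k+1}\le\left(1-\frac\varepsilon4\right)s<\lfloor\sqrt s\rfloor^2 .
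\end{equation}
The first inequality ensures that the vectors constructed below have at most $d-s$ coordinates. We pad them with independent fair signs, which preserves \eqref{eq:u}. Let $\omega$ be uniform on $\FF_2^{k+\ell}$.

\emph{Part (a) for $\kappa>\varepsilon^2p_\varepsilon/600$.} Let $u$ list the nonconstant characters evaluated at $\omega$. Then \eqref{eq:u} holds with both constants equal to $1$. Lemma~\ref{lem:walsh} and \eqref{eq:counts} give $\pi_n\ge0.95$ for $n\le m_*$. This covers the stated range if $c_\varepsilon$ is small enough.

\emph{The remaining cases.} In part (a), take $(\xi,g)$ from Lemma~\ref{lem:rare}(a) with $p=600\kappa/\varepsilon^2$. In part (b), take it from Lemma~\ref{lem:rare}(b). For each nonconstant character $\chi$, let $e_\chi$ be a fair sign, with $(\xi,g)$, $\omega$ and all $e_\chi$ independent. Let $u$ consist of $g$ and the signs
\[
    u_\chi^\pm=(1-\xi)e_\chi\pm\xi\chi(\omega).
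\]
The variables $(1-\xi)e_\chi$ and $\xi\chi(\omega)$ are mutually orthogonal in $L^2$, with squared norms $1-p$ and $p$. They are also orthogonal to every function of $(\xi,g)$. If $b$ has components $b_0$ and $b_\chi^\pm$, it follows that
\[
    \EE(a+b^Tu)^2=\EE(a+b_0^Tg)^2+\sum_\chi\left[(1-p)(b_\chi^++b_\chi^-)^2+p(b_\chi^+-b_\chi^-)^2\right].
\]
As $p\le1/2$, each summand is at least $2p[(b_\chi^+)^2+(b_\chi^-)^2]$. Hence \eqref{eq:u} holds with constants $(1-\varepsilon,\kappa)$ in part (a) and $(1,0)$ in part (b).

Now let $n\le m_*/(20p)$. By Markov's inequality, with probability at least $0.95$ there are at most $m_*$ rows with $\xi_i=1$. Conditionally on the $\xi_i$, apply Lemma~\ref{lem:walsh} to the points $\omega_i$ in those rows. With total probability at least $0.9$, there are coefficients $\theta_\chi$, at most $2^k-1$ of them nonzero, such that
\[
    \xi_i=\sum_\chi\theta_\chi\,\xi_i\chi(\omega_i)=\sum_\chi\theta_\chi\,\frac{u_{i,\chi}^+-u_{i,\chi}^-}2
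    \qquad\text{for every }i\in[n].
\]
Substituting this into \eqref{eq:identity} expresses $\one$ through at most $h+2^{k+1}$ columns of $U$. By \eqref{eq:counts}, $\pi_n\ge0.9$. The values of $p$ in the two parts give the stated ranges of $n$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We first show that the minimum defining $r_{\cS,n}$ is always attained at a vector $v$ with
\begin{equation}\label{eq:norm}
    \|v\|_1^2\le2s\|v\|_2^2\le6s^s .
\end{equation}
Take a minimizer and let $\cF$ be the support of $v_{\cS^c}$. Removing redundant columns, we may assume that $X_\cF$ has full column rank $m\le s$. The case $m=0$ is immediate. Otherwise, $v_\cF$ is the least squares coefficient vector of $z=-X_\cS v_\cS$ on $X_\cF$, and $\|z\|_\infty\le\sqrt s$.

For a set $I$ of $m$ rows, let $D_I$ be the corresponding minor of $X_\cF$. Let $D_{I,j}$ be that minor after column $j$ is replaced by $z$. Cramer's rule and the Cauchy--Binet formula give
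\[
    v_j=\frac{\sum_ID_ID_{I,j}}{\sum_ID_I^2},\qquad j\in\cF .
\]
Hadamard's inequality gives $|D_{I,j}|\le\sqrt s\,m^{m/2}$. The determinant of an $m\times m$ sign matrix is a multiple of $2^{m-1}$, so $|D_I|\le2^{1-m}D_I^2$. Thus $|v_j|\le\sqrt s\,m^{m/2}2^{1-m}$. Since $m^{m+1}4^{-m}$ is increasing in $m$,
\[
    2s\|v\|_2^2\le2s+8s^34^{-s}s^s\le6s^s .
\]
The first inequality in \eqref{eq:norm} holds because $\|v\|_0\le2s$.

\emph{Part (a).} We have $v^T\Sigma v\ge\max\{\rho,\ \mineig(\Sigma)\|v\|_2^2\}$. With \eqref{eq:norm}, this gives $2s\|v\|_2^2\le L\,v^T\Sigma v$. Lemma~\ref{lem:isometry} with $k=2s$ shows that $r_{\cS,n}=v^T\widehat\Sigma v\ge\rho/576$ with probability at least $1-\delta$.

\emph{Part (b).} Put $M=\sqrt{6s^s}$ and $\eta=1/(2M\sqrt s)$. Consider the sets $\{x\colon|x^Tv'|>t\}$ with $\|v'_{\cS^c}\|_0\le s$ and $t\ge0$. Affine half-spaces cut out at most $2^{4s^2}$ subsets of $\{-1,1\}^{2s}$ \citep{cover}, so there are at most $\binom ds2^{4s^2}$ such sets. By the Chernoff bound, a set of probability at least $\eta$ has empirical frequency below half its probability with chance at most $e^{-n\eta/8}$. Under the condition on $n$, with probability at least $1-\delta$ this happens for none of the sets.

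On that event, let $f=x^Tv$, $f_0=x_\cS^Tv_\cS$ and $t_*=\inf\{t\ge0\colon P(|f|>t)<\eta\}$. In what follows, $v$ is held fixed and expectations are over a fresh row. Integrating the tails over $t<t_*$ gives
\[
    r_{\cS,n}=P_nf^2\ge\tfrac12\EE\min\{|f|,t_*\}^2 .
\]
Because $\rho=1$, we have $\EE ff_0=\EE f_0^2=1$. Also $|ff_0|\le M\sqrt s$ by \eqref{eq:norm}, and $P(|f|>t_*)\le\eta$. Splitting according to whether $|f|\le t_*$ gives
\[
    1=\EE ff_0\le\left(\EE\min\{|f|,t_*\}^2\right)^{1/2}+\tfrac12 .
\]
Hence $r_{\cS,n}\ge1/8$.

In both cases, the error bound follows from \eqref{eq:fixed} by conditioning on $X$. \qed

\section{Proof of Theorem~\ref{thm:selector}}
\label{app:selector}

First let $X$ be fixed. The assumption implies $\mineig(\widehat\Sigma_{\cS,\cS})\ge r^+_{\cS,n}>0$. Write $\hat\beta^\cM\in\RR^d$ for the least squares estimate supported on $\cM$. Consider the event
\begin{equation}\label{eq:good}
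    \RSS_\cS-\RSS_{\cS\cup\cF}\le\lambda|\cF|\ \text{ for all }\cF\subseteq\cS^c,
    \qquad
    \min_{j\in\cS}|\hat\beta_j^\cS|\ge\betamin/2 .
\end{equation}
For $|\cF|=m$, the difference on the left is $\sigma^2$ times a chi-square variable with at most $m$ degrees of freedom. It exceeds $\lambda m$ with probability at most $2^{m/2}e^{-\lambda m/(4\sigma^2)}=(\sqrt2\,d^{-3})^m$. Each $\hat\beta_j^\cS-\beta_j$ is centered Gaussian with variance at most $\sigma^2/(nr^+_{\cS,n})$. Hence \eqref{eq:good} fails with probability at most
\[
    \sum_{m\ge1}(\sqrt2\,d^{-2})^m+2s\,d^{-36}\le4d^{-2}.
\]

On \eqref{eq:good}, $\cS$ is admissible because $\RSS_\cC\ge\RSS_{\cS\cup\cC}$. Suppose that $\cM\ne\cS$ is admissible and $\|\hat\beta^\cM\|_1\le\|\hat\beta^\cS\|_1$. Put $m=|\cS\setminus\cM|$ and $v=\hat\beta^\cM-\hat\beta^\cS$. The triangle inequality gives $\|v_{\cS^c}\|_1\le\|v_\cS\|_1$, and \eqref{eq:good} gives $\|v_\cS\|_2^2\ge m\betamin^2/4$. Therefore
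\[
    \|Xv\|_2^2\ge n\,r^+_{\cS,n}\,m\betamin^2/4\ge6\lambda m .
\]
On the other hand, comparing both fitted vectors with $\Pi_{\cS\cup\cM}Y$ gives
\[
    \|Xv\|_2\le\sqrt{\RSS_\cS-\RSS_{\cS\cup\cM}}+\sqrt{\RSS_\cM-\RSS_{\cS\cup\cM}}\le(1+\sqrt2)\sqrt{\lambda m}.
\]
This is a contradiction because $(1+\sqrt2)^2<6$. So $\widetilde\cS=\cS$.

For a binary design, every $v$ in the definition of $r^+_{\cS,n}$ satisfies $\|v\|_1^2\le4s\le(4s/\rho)\,v^T\Sigma v$. Lemma~\ref{lem:isometry} with $k=1$, $L=4s/\rho$ and $\delta=d^{-2}$ gives $r^+_{\cS,n}\ge\rho/576$ with probability at least $1-d^{-2}$. Conditioning on $X$ completes the proof. \qed

\section{Auxiliary bound for bounded rows}

The proof below combines a dyadic level decomposition, as in \citet{haviv}, with the relative entropy potential for multiplicative updates \citep{kivinen}. As noted in Section~\ref{sec:intro}, entropic descent was used by \citet{burstein} to obtain the corresponding rate for unitary matrices with entries of equal modulus.

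\begin{lemma}\label{lem:isometry}
Let $X$ have i.i.d.\ rows in $[-1,1]^d$ with $\Sigma=\EE xx^T$. Let $k\in[d]$, $L\ge2$ and $\delta\in(0,1/2)$. If $n\ge CL[\ln L\,\ln(ed/k)+\ln(1/\delta)]$, then with probability at least $1-\delta$,
\[
    v^T\widehat\Sigma v\ge\frac{v^T\Sigma v}{576}
    \qquad\text{for all $v$ with }\max\{\|v\|_1^2,\ k\|v\|_2^2\}\le L\,v^T\Sigma v .
\]
\end{lemma}

\begin{proof}
Normalize the maximum to equal $1$. Then $f(x)=x^Tv$ satisfies $|f|\le1$ and $\mu\coloneqq\EE f^2\ge1/L$.

\emph{Symmetrization.} Let $P_n'$ be the average over an independent second sample. For fixed $v$, Chebyshev's inequality gives $\Pr\{P_n'f^2<\mu/2\}\le4L/n\le1/2$. It therefore suffices to prove
\begin{equation}\label{eq:sym}
    \Pr\{\exists v\colon P_nf^2<\mu/576,\ P_n'f^2\ge\mu/2\}\le\delta/2 .
\end{equation}
Draw $x_1,\ldots,x_{2n}$ and let independent fair coins decide which member of each pair $(x_i,x_{n+i})$ enters the first sample. We condition on the $2n$ points. For $B\subseteq[2n]$, let $D(B)$ be the number of its indices in the second sample minus three times the number in the first. Each pair contributes a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$ to the expectation over the coins, so
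\begin{equation}\label{eq:mgf}
    \EE e^{D(B)/2}\le1 .
\end{equation}

\emph{Descent.} Put $a_i=(x_i,-x_i)\in\RR^{2d}$. Let $q$ be the probability vector obtained by adding $(1-\|v\|_1)/(2d)$ to each entry of $(v_+,v_-)$, the positive and negative parts of $v$. Then $a_i^Tq=f(x_i)$. If $w$ is the uniform probability vector, Jensen's inequality gives
\[
    \KL(q\|w)\le\ln(2d\|q\|_2^2)\le\ln(6d/k)\eqqcolon H .
\]
Set $\theta_j=2^{-j}$ and $\alpha=1/(1152L)$, and choose $J$ with $9\theta_J^2\le1/(12L)$. Starting from the uniform $w$, perform stages $j=1,\ldots,J$ in order. In stage $j$, repeat the following step as long as more than $2\alpha n$ indices satisfy $|a_i^T(q-w)|>\theta_j$. Choose one such index $i$ uniformly at random, let $\varsigma$ be the sign of $a_i^T(q-w)$, multiply $w$ entrywise by $\exp(\theta_j\varsigma a_i)$, and renormalize.

By Hoeffding's lemma, each step changes $\KL(q\|w)$ by at most $-\theta_j\varsigma a_i^T(q-w)+\theta_j^2/2\le-\theta_j^2/2$. If stage $j$ has $m_j$ steps and $M_j=m_1+\cdots+m_j$, it follows that
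\begin{equation}\label{eq:budget}
    \sum_j\theta_j^2M_j\le\frac43\sum_j\theta_j^2m_j\le\frac83H .
\end{equation}

\emph{Change of measure.} Record each step by the symbol $(i,\varsigma)$ and the end of each stage by a stop symbol. The word $\mathbf w$ recorded through stage $j$ determines the current $w$ without reference to $v$ or the coins. It thus determines $B(\mathbf w)=\{i\colon|a_i^Tw|>2\theta_j\}$. Let $Q_{v,j}$ be the law of this word. Let $R_j$ be the law of a word with i.i.d.\ symbols, ended at its $j$th stop, where a stop has probability $1/2$ and each of the other $4n$ symbols has probability $1/(8n)$. Each step chooses among more than $2\alpha n$ indices, so
\[
    Q_{v,j}(\mathbf w)/R_j(\mathbf w)\le2^j(4/\alpha)^{M_j}.
\]
By \eqref{eq:mgf} and Markov's inequality, with probability at least $1-\delta/2$ over the coins,
\[
    \EE_{R_j}e^{D(B(\mathbf w))/2}\le2^{j+1}/\delta\qquad\text{for all }j .
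\]
On this event, Jensen's inequality gives, simultaneously for all $v$ and $j$,
\[
    \EE_{Q_{v,j}}D(B(\mathbf w))\le2\Gamma_j,
    \qquad
    \Gamma_j\coloneqq\EE_{Q_{v,j}}[M_j]\ln(4/\alpha)+2j+1+\ln(1/\delta).
\]
At the end of stage $j$, the inclusions $\{|f|>3\theta_j\}\subseteq B(\mathbf w)\subseteq\{|f|>\theta_j\}$ hold outside at most $2\alpha n$ indices. Therefore
\begin{equation}\label{eq:levels}
    P_n'(|f|>3\theta_j)\le3P_n(|f|>\theta_j)+8\alpha+2\Gamma_j/n .
\end{equation}

\emph{Summation.} For $|f|\le1$, we have the pointwise bounds
\[
    f^2\le9\theta_J^2+36\sum_{j\le J}\theta_j^2\,\mathbb I\{|f|>3\theta_j\},
    \qquad
    \sum_{j\le J}\theta_j^2\,\mathbb I\{|f|>\theta_j\}\le\tfrac43f^2 .
\]
Combining them with \eqref{eq:budget} and \eqref{eq:levels} gives
\[
    P_n'f^2\le144P_nf^2+9\theta_J^2+96\alpha+\frac{192H\ln(4/\alpha)+88+24\ln(1/\delta)}n .
\]
Each of the last three terms is at most $1/(12L)$ when $C$ is large enough. Hence $P_n'f^2\le144P_nf^2+\mu/4$ for all $v$, which proves \eqref{eq:sym}.
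\end{proof}

\end{appendices}

\end{document}
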